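# Private Federated Spectral Clustering at the Optimal Eigengap via Chaotic Synchronization

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral clustering compares every pair of points, so it is hard to run when the points belong to clients that do not trust the server. We determine, up to logarithmic factors, when it can be done under differential privacy. With $P$ clients, privacy level $\varepsilon$, and each client decoding its own labels, the threshold is a Laplacian eigengap of $\sqrt P/\varepsilon$. Above it, a polynomial-time protocol recovers the clusters of any well-clustered Gaussian kernel graph, exactly so if every point is weakly tied to the other clusters. Below it, there are datasets on which every protocol, however interactive, leaves about half of the clients with labels barely better than coin flips. The threshold does not depend on the dimension, the number of clusters, or their relative sizes. The protocol never forms the similarity matrix. It alternates a private heat flow, which synchronizes each cluster, with angle doubling, which drives different clusters apart.

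## 1 Introduction

Federated clustering groups data that must remain with their owners. Most methods with privacy guarantees look for cluster centers [Stemmer, 2021; Cohen *et al.*, 2021], and centers cannot describe shapes such as concentric circles. Spectral clustering [Ng *et al.*, 2001] can, but it starts from a similarity matrix whose entries involve points of different clients.

Qiao *et al.* [2023] proposed FedSC, in which the server reconstructs this matrix from a kernelized factorization and then clusters it. They proved that enough noise makes FedSC differentially private, and that small enough noise preserves the clustering. This raises a basic question: on which datasets can a federated method be private and correct at the same time?

A method in which the server computes the labels cannot be both. Take two distant clusters and move one point from the first to the second. If the server's view is $(\varepsilon,\delta)$-private, it misplaces that point with probability at least $(1-\delta)/(1+e^\varepsilon)$ on one of the two datasets. The same argument rules out an accurate similarity matrix at the server. However, the last step of FedSC returns the labels to the clients, and the clients are the ones who need them. We therefore let each client compute its own labels and require privacy of everything that is sent.

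We answer the question in this setting. Our contributions are:

- **A protocol.** It recovers weakly coupled clusters whenever the eigengap is at least $\sqrt P/\varepsilon$ times logarithmic factors (Theorem 3.2). There is no generative model. The dimension, the number and sizes of the clusters, and the split among clients are arbitrary.
- **A matching lower bound.** It covers all interactive protocols and even rules out weak recovery (Theorem 3.5).
- **Other trust models.** The threshold is $1/\varepsilon$ with secure aggregation, and $N\sqrt P/\varepsilon$ when all $N$ points of a client are protected together. With $n$ clients holding one point each, the threshold $\sqrt n/\varepsilon$ is reached with pure privacy and $O(\log n)$ uploaded numbers per client.

**Notations** The points are $x_1,\dots,x_n\in\mathbb R^m$, with $n\ge2$. We write $K_{ij}=\exp(-\|x_i-x_j\|^2/2r^2)$, $D_i=\sum_jK_{ij}$, $D=\mathrm{diag}(D_i)$ and $L=D-K$. Throughout, $\varepsilon\in(0,1]$, $\delta\le1/3$, $\beta\in(0,1/2]$ is a failure probability, and $\ell=\log(n/\beta)$. The letters $c,C$ denote positive absolute constants, and $\mathrm i=\sqrt{-1}$. Proofs are in the appendices.

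## 2 Federated Spectral Clustering by Synchronization

Client $p\in\{1,\dots,P\}$ holds the points indexed by a public set $I_p$. These sets partition $[n]$.

**Definition 2.1** (Private protocol). The server and the clients post messages to a common transcript. A client's message may depend on the earlier messages, its own data and its own coins. The protocol is *$(\varepsilon,\delta)$-private* if
$$\Pr[\text{transcript}\in E\mid X]\le e^\varepsilon\Pr[\text{transcript}\in E\mid X']+\delta$$
for all events $E$ and all datasets $X,X'$ that differ in one point. At the end, each client labels its points using the transcript, its data and its coins.

To treat normalized and unnormalized clustering together, we give point $i$ a weight $w_i\in[1,n]$. The weight may depend on $x_i$ and on earlier messages, and the default is $w_i=1$. Let $W=\mathrm{diag}(w_i)$ and $A=W^{-1}L$. The matrix $A$ is self-adjoint for $\langle u,v\rangle_w=\sum_iw_iu_iv_i$, with eigenvalues $0=\lambda_1\le\dots\le\lambda_n$. For nonempty $S\subseteq[n]$, put $w(S)=\sum_{i\in S}w_i$ and $\mathbb E_Sv=\sum_{i\in S}w_iv_i/w(S)$. Fractions of $S$ are measured by weight.

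**Definition 2.2** (Leakage and inner gap). The average and pointwise leakages of $S$ are
$$\varphi(S)=\frac1{w(S)}\sum_{i\in S,\,j\notin S}K_{ij},\qquad \varphi_\infty(S)=\max_{i\in S}\frac1{w_i}\sum_{j\notin S}K_{ij}.$$
Let $A_S$ be the matrix $A$ formed from the points of $S$ alone, with the same weights. Then $\mathrm{gap}(S)$ is its second smallest eigenvalue, or $\infty$ if $|S|=1$.

The protocol has two public parameters $\Delta\le\Lambda\le n$. The first is a target eigengap. The second satisfies $\Lambda\ge\max_iD_i/w_i$, and $\Lambda=n$ is always valid. Since $K\succeq0$, we have $L\preceq D$. Hence $M=I-A/\Lambda$ is a stochastic matrix with spectrum in $[0,1]$. We call $H=M^T$ the *heat operator* at time $\tau=T/\Lambda$, where the number of steps $T$ is fixed in Section 2.3.

### 2.1 Using the Similarity Matrix without Reconstructing It

The subroutine $\mathrm{Flow}(z)$ takes $z\in\mathbb C^n$, where $z_i$ is held by the owner of $x_i$. It gives that owner an estimate of $(Hz)_i$. Set $v^0=z$ and repeat the following for $s=0,\dots,T-1$.

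Step ①: Draw a fresh public feature map $\psi(x)=\sqrt{2/d}\,(\cos(\omega_l^\top x+\vartheta_l))_{l\le d}$, with $\omega_l\sim\mathcal N(0,r^{-2}I)$ and $\vartheta_l$ uniform on $[0,2\pi]$. Then $\|\psi(x)\|_2^2\le2$ and $\mathbb E\,\psi(x_i)^\top\psi(x_j)=K_{ij}$ [Rahimi and Recht, 2007].

Step ②: Client $p$ sends
$$\mathbf a_p=\sum_{j\in I_p}\psi(x_j)+\mathbf g_p\in\mathbb R^d,\qquad \mathbf c_p=\sum_{j\in I_p}\psi(x_j)\,\mathrm{clip}(v_j^s)+\mathbf g_p'\in\mathbb C^d. \tag{1}$$
Here clip projects onto the disc of radius 2, and the $3d$ real noise coordinates are independent $\mathcal N(0,\sigma^2)$.

Step ③: The server broadcasts $\mathbf a=\sum_p\mathbf a_p$ and $\mathbf c=\sum_p\mathbf c_p$.

Step ④: The owner of $x_i$ sets
$$v_i^{s+1}=v_i^s+\frac{1}{\Lambda w_i}\,\psi(x_i)^\top(\mathbf c-v_i^s\,\mathbf a). \tag{2}$$

The output is the last iterate.

### 2.2 From Heat Flow to Labels

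Heat flow replaces a vector by its average on each cluster. The difficulty is to find a *bounded* vector whose cluster averages differ by more than the noise. Random signs have averages of order $|S|^{-1/2}$. Normalized cluster indicators have entries $|S|^{-1/2}$, so noise calibrated to a small cluster can drown a large one.

We instead keep the states near the unit circle and repeatedly double their angles. Differences inside a cluster are erased by the next flow. Differences between clusters survive it and grow exponentially.

**Stage I Desynchronization**

Step ⑤: Set $z_i^0=e^{\mathrm i\theta_i}$, with public independent $\theta_i$ uniform on $[-\alpha/4,\alpha/4]$. For $t=0,\dots,R-1$, compute
$$y^t=\mathrm{Flow}(z^t),\qquad z_i^{t+1}=f(y_i^t),\qquad f(y)=\Big(\frac{y}{\max\{|y|,1-\alpha\}}\Big)^2. \tag{3}$$

**Stage II Agreement**

Step ⑥: Let $\Gamma$ be a fixed finite $(\kappa/10)$-net of the closed unit disc. For each $t<R$ and $\zeta\in\Gamma$, start a bit vector with $b_i^0=1$ if $|y_i^t-\zeta|\le\kappa/2$, and $b_i^0=-1$ otherwise.

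Step ⑦: For all these vectors in parallel, and for $u=0,\dots,R-1$, draw a fresh public coin $\xi_u\in\{\pm1/4\}$ and set
$$b_i^{u+1}=\mathrm{sign}\big(\mathrm{Re}\,\mathrm{Flow}(b^u)_i-\xi_u\big). \tag{4}$$

Step ⑧: The label of $x_i$ is the string of its $R|\Gamma|$ final bits.

The number of clusters is not an input.

### 2.3 Parameters and Analysis of the Dynamics

The small absolute constants $\kappa$ and $c_0$ come from Appendices B and D. With $C_1,C_2,C_3$ chosen large in this order, set
$$R=\lceil C_1\ell\rceil,\quad \alpha=\frac1R,\quad \eta=\frac{c_0}{R^2},\quad F=1+R+R^2|\Gamma|,$$
$$T=\Big\lceil \frac{C_2\ell\Lambda}{\Delta}\Big\rceil,\quad d=\Big\lceil\frac{C_3\ell^7n^2}{T\Delta^2}\Big\rceil,\quad \sigma^2=\frac{180FT\log(1/\delta)}{\varepsilon^2}.$$
Here $F$ counts the flows, with one to spare, and $C_2\ell\le\tau\Delta\le2C_2\ell$. The threshold condition is
$$\Delta\ \ge\ C_3\,\ell^5\,\frac{\sqrt{P\log(1/\delta)}}{\varepsilon}. \tag{5}$$

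**Theorem 2.3** (Accuracy of the flow). *Assume (5). Fix any dataset and any $z$ with $\|z\|_\infty\le1$. With probability at least $1-2^{-R}$, no clipping occurs and $\|\mathrm{Flow}(z)-Hz\|_\infty\le\eta$.*

**Definition 2.4** (Mixing defect). Let $\nu(S)=\sup\{\mathbb E_S|Hz-\mathbb E_Sz|:\ z\in\mathbb C^n,\ \|z\|_\infty\le1\}$.

**Theorem 2.5** (Separation). *Assume (5), and let $S,S'$ be disjoint with $\nu(S),\nu(S')\le\eta$. With probability at least $1-CnR2^{-R/4}$, there is $t<R$ with $|\mathbb E_Sz^t-\mathbb E_{S'}z^t|>\kappa$.*

Theorem 2.5 assumes nothing about the sizes of $S$ and $S'$ or about the remaining points. The pull of the remaining points can be far larger than the initial difference between the two averages.

## 3 The Privacy-Utility Threshold

### 3.1 Guarantees of Privacy and Correct Clustering

**Proposition 3.1.** *The protocol is $(\varepsilon,\delta)$-private, with no assumption on the data.*

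**Theorem 3.2** (Correct clustering). *Assume (5). Let $S_1,\dots,S_k$ be disjoint sets with $\max_a\varphi(S_a)\le\varphi\le c\Delta/\ell^3$. Suppose that*

*(i) $\lambda_{k+1}\ge\Delta$, or (ii) $\mathrm{gap}(S_a)\ge\Delta/2$ for every $a$.*

*Then with probability at least $1-\beta$ there are $k$ distinct labels with the following properties.*

1. *For every $a$, all but a fraction $C\ell^2\varphi/\Delta$ of $S_a$ receives the $a$-th label.*
2. *If $\mathrm{gap}(S_a)\ge\Delta/2$ and $\varphi_\infty(S_a)\le c\Delta/\ell^3$, every point of $S_a$ receives it.*

*In particular, a partition with $\lambda_{k+1}\ge\Delta$ and $\max_a\varphi_\infty(S_a)\le c\Delta/\ell^3$ is recovered exactly. The protocol takes $O(\ell^2\Lambda/\Delta)$ rounds, and each client uploads $O(\ell^9n^2/\Delta^2)$ numbers.*

Up to logarithms, the leakage conditions are of the kind used without privacy, by Peng *et al.* [2015] for approximate recovery and by Ling and Strohmer [2020] for exact recovery. Privacy enters only through (5), and does not appear in the error fraction. Under (ii), the sets need not cover the data and the other points may be arbitrary.

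For the normalized Laplacian, write $\mathrm{vol}(S)=\sum_{i\in S}D_i$. The conductance of $S$ is $\sum_{i\in S,j\notin S}K_{ij}/\mathrm{vol}(S)$.

**Corollary 3.3** (Normalized spectral clustering). *Let $D_0\ge1$ and $g$ be public, and suppose $\Delta=gD_0/2$ satisfies (5). There is an $(\varepsilon,\delta)$-private protocol with $O(\ell^2/g)$ rounds and the following guarantee. Suppose $\min_iD_i\ge D_0$ and $\lambda_{k+1}(D^{-1}L)\ge g$, and let $S_1,\dots,S_k$ be disjoint with conductance at most $\phi\le cg/\ell^3$. With probability at least $1-\beta$, the sets receive distinct labels, apart from a fraction $C\ell^2\phi/g$ of the volume of each.*

### 3.2 One Point per Client

For $P=n$, Definition 2.1 is local differential privacy, and a lighter flow is available. In each step, each client is active independently with probability $q=\ell/(FT)$. An active client uses its own fresh public scalar feature $\psi_p$, so $d=1$. It sends (1) with Laplace noise of scale $11B/\varepsilon$, where $B=\lceil8\ell\rceil$, and it falls silent after $B$ messages. The server forwards the messages, and (2) becomes
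$$v_i^{s+1}=v_i^s+\frac1{q\Lambda w_i}\sum_{p\text{ active}}\psi_p(x_i)\,(\mathbf c_p-v_i^s\mathbf a_p). \tag{6}$$

**Theorem 3.4.** *This protocol is $(\varepsilon,0)$-private, and each client uploads $O(\ell)$ numbers in total. The recovery guarantees of Theorem 3.2 hold with (5) replaced by $\Delta\ge C_3\ell^5\sqrt n/\varepsilon$.*

### 3.3 A Matching Lower Bound

In this subsection the weights are $w_i=1$.

**Theorem 3.5** (Impossibility below the threshold). *Let $P\ge2$ clients hold $N$ points each, and put $n=PN$ and $s_*=\min\{n,\sqrt P/\varepsilon\}$. Assume $s_*\ge C\log^{3/2}n$, $\delta\le1/s_*$ and $m\ge C\log n$. For every $(\varepsilon,\delta)$-private protocol there is a dataset, with a partition $S_+,S_-$, such that*
$$\lambda_3\ \ge\ \min_\pm\mathrm{gap}(S_\pm)\ \ge\ \frac{c\,s_*}{\log^{3/2}n},\qquad \varphi_\infty(S_\pm)\le n^{-11},$$
*and the protocol mislabels at least $49\%$ of the points of the first $\lfloor P/2\rfloor$ clients in expectation. Errors are counted under the assignment of two distinct labels to $S_+,S_-$ that is best for these points.*

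Theorems 3.2 and 3.5 place the threshold at $\sqrt P/\varepsilon$ up to logarithms. For example, if the eigengap is $\lambda n$, the number of points needed is of order $\sqrt P/(\varepsilon\lambda)$. Under local privacy this becomes $1/(\varepsilon\lambda)^2$.

**Corollary 3.6** (Other trust models).

*(a) If secure aggregation reveals only $\mathbf a$ and $\mathbf c$, then Theorem 3.2 holds with $P$ replaced by $1$ in (5), with privacy against the server. Conversely, Theorem 3.5 for $P=2$ holds even with a trusted curator, provided the first client's labels are $(\varepsilon,\delta)$-private in the second client's points.*

*(b) If privacy must hold when all $N$ points of a client are replaced, then Theorem 3.2 holds with the right side of (5) multiplied by $N$. Conversely, the conclusion of Theorem 3.5 for one point per client carries over, with its gap and leakage bounds multiplied by $N$.*

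## 4 Related Work

**Federated spectral clustering.** The closest work is FedSC [Qiao *et al.*, 2023] and its Nyström-based successor [Qiao *et al.*, 2025]. Yan *et al.* [2025] use coded computing to give the server the exact distance matrix. All three cluster at the server, so the obstruction in Section 1 applies to them. We know of no earlier guarantee of exact recovery for kernel spectral clustering at $\varepsilon\le1$, and no earlier eigengap lower bound for this task.

**Private clustering and spectral methods.** Bhattacharjee and Auddy [2026] cluster by private density modes, at rates that deteriorate with the dimension. Private power methods [Hardt and Price, 2014; Le *et al.*, 2026] publish a subspace, with error bounds that depend on its coherence. The rank-$k$ result of Le *et al.* also needs a gap growing as the square root of the dimension. Private graph diffusions [Epasto *et al.*, 2022; Wei *et al.*, 2024] protect one edge, whereas a point here controls a whole row of $K$. Node-private community detection with published labels needs a growing privacy parameter for polynomially small failure probability [Marchis *et al.*, 2026].

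**Borrowed ideas.** Decoding one's own output from a private transcript is the billboard model of Hsu *et al.* [2014]. Private kernel sums are due to Hall *et al.* [2013] and, with Fourier features, Wagner *et al.* [2023]. Dai *et al.* [2014] draw fresh features at every step. The averaging of noise over steps in Theorem 2.3 is familiar from private gradient descent [Bassily *et al.*, 2014].

Becchetti *et al.* [2017] analyze linear averaging dynamics for balanced communities. Angelini *et al.* [2000] proposed coupled chaotic maps as a clustering heuristic, without a recovery guarantee. Stage II adapts the common-coin agreement of Rabin [1983]. Lemma G.1 is in the line of lower bounds for interactive local protocols [Beimel *et al.*, 2008; Duchi and Rogers, 2019].

## 5 Conclusion

Private federated spectral clustering becomes possible at an eigengap of about $\sqrt P/\varepsilon$, and in the worst case not below it. The similarity matrix only has to be applied to bounded vectors, and angle doubling supplies vectors that distinguish all clusters at once.

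We have not optimized the logarithmic factors or tested the protocol in practice. The scale $\Delta$ is an input. The lower bound is a worst-case statement for the unnormalized Laplacian. Whether fewer rounds can reach the same threshold remains open.

## A Proof for Theorem 2.3

Write (2) as $v^{s+1}=Mv^s+\Lambda^{-1}W^{-1}e^s$, where
$$e_i^s=\psi(x_i)^\top(\mathbf c-v_i^s\mathbf a)+(Lv^s)_i .$$
Condition on the past, and suppose $\|v^s\|_\infty\le2$.

The noiseless part of the first term is $\sum_j\psi(x_i)^\top\psi(x_j)(v_j^s-v_i^s)$. It is an average of $d$ independent variables of modulus at most $8n$, and its mean is $-(Lv^s)_i$. Given $\psi$, the real and imaginary parts of the remaining term are centered Gaussians of variance at most $10P\sigma^2$. By Hoeffding's lemma, $Y=\mathrm{Re}\,e_i^s$ and $Y=\mathrm{Im}\,e_i^s$ satisfy
$$\mathbb E[e^{\lambda Y}\mid\text{past}]\le e^{\lambda^2V/2}\quad\text{for }|\lambda|\le\lambda_0, \tag{7}$$
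with $V=64n^2/d+10P\sigma^2$ and $\lambda_0=\infty$. We keep $\lambda_0$ for use in Appendix F.

Let $\bar s$ be the first $s$ with $\|v^s\|_\infty>2$, and put $\tilde e^s=e^s\mathbf 1\{s<\bar s\}$. For $s\le T$ define
$$E^s=\Lambda^{-1}\sum_{j<s}M^{s-1-j}W^{-1}\tilde e^j .$$
The rows of $M^{s-1-j}W^{-1}$ are deterministic and nonnegative, with sums at most 1. By convexity, the real and imaginary parts of each coordinate of $M^{s-1-j}W^{-1}\tilde e^j$ also satisfy (7). The martingale Chernoff bound shows that each of $|\mathrm{Re}\,E_i^s|$ and $|\mathrm{Im}\,E_i^s|$ is at most
$$\tau\Big(\sqrt{2uV/T}+\frac{2u}{T\lambda_0}\Big) \tag{8}$$
with probability at least $1-2e^{-u}$.

Take $u=R+\log(4nT)$. Below, $C'$ denotes constants that depend on $C_1,C_2$ but not on $C_3$. We have $u\le C'\ell$, $\tau\le C'\ell/\Delta$ and $F\le C'\ell^2$. The choice of $d$ and (5) give $V/T\le C'\Delta^2/(C_3\ell^7)$. So (8) is at most $C'/(\sqrt{C_3}\,\ell^2)\le\eta/2$.

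By a union bound, $\|E^s\|_\infty\le\eta$ for all $s\le T$ with probability at least $1-2^{-R}$. For $s\le\min\{\bar s,T\}$ we have $v^s=M^sz+E^s$, so on this event $\|v^s\|_\infty\le1+\eta<2$. Hence $\bar s>T$, and the theorem follows. ∎

## B Proof for Theorem 2.5

We run many copies of Stage I with the same noise and slightly rotated initial phases. We show that at most one copy can fail to separate $S$ from $S'$. Since all copies have nearly the same law, failure is unlikely.

In this appendix $O(\cdot)$ hides absolute constants that do not depend on $c_0,C_1,C_2,C_3$. Let $\kappa_1\le1/40$ be a small absolute constant, and set $\kappa=\kappa_1/25$.

**The copies.** Put $J=\lfloor2^{R/4}\rfloor$ and $s_0=\kappa_12^{1-R}$. For large $C_1$, we have $Js_0\le\alpha/4\le\kappa_1$. Copy $j\in\{0,\dots,J-1\}$ starts from the angles $\theta+js_0\mathbf 1_S$, which lie in $[-\alpha/2,\alpha/2]$. All copies use the same features and noise, and they omit clipping. For fixed features and noise, the unclipped flow is an affine map of its input.

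In each phase, apply Theorem 2.3 to the input of each copy, to each nonzero difference of two inputs divided by its sup norm, and to $0$. These vectors are determined before the phase begins. By affinity, there is an event $\mathcal E$ of probability at least $1-2J^2R2^{-R}$ on which
$$\|y^t-Hz^t\|_\infty\le\eta,\qquad \|(\tilde y^t-y^t)-H(\tilde z^t-z^t)\|_\infty\le2\eta\|\tilde z^t-z^t\|_\infty \tag{9}$$
for all $t<R$ and all pairs of copies. A tilde marks the second copy of a pair. On $\mathcal E$, copy 0 is the actual protocol. We work on $\mathcal E$ until the last step.

**Each set stays synchronized.** Fix $U\in\{S,S'\}$ and put $\mu^t=\mathbb E_Uz^t$. By (9) and $\nu(U)\le\eta$,
$$\mathbb E_U|y^t-\mu^t|\le2\eta. \tag{10}$$
The map $f$ projects $y/(1-\alpha)$ onto the unit disc and squares it. Its Lipschitz constant is therefore at most $2/(1-\alpha)\le3$, and
$$|\mu^{t+1}-f(\mu^t)|\le6\eta. \tag{11}$$
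Now $|\mu^0|\ge1-\alpha/2$, and $|f(y)|=1$ whenever $|y|\ge1-\alpha$. By induction, $1-\alpha/2\le|\mu^t|\le1$ for all $t$.

**A small rotation doubles.** Take two copies whose initial angles differ by $s\mathbf 1_S$, where $s_0\le s\le\alpha/4$. Put $h_t=2^ts$. By (9), for $t<R$,
$$\|\tilde z^t-z^t\|_\infty\le\Big(\frac{2(1+2\eta)}{1-\alpha}\Big)^ts\le4h_t,\qquad \|\tilde y^t-y^t\|_\infty\le5h_t. \tag{12}$$
This bound holds at every point, including those outside $S\cup S'$.

Let $\Phi(y)=(y/|y|)^2$. It equals $f$ for $|y|\ge1-\alpha$, and its first and second real derivatives are bounded for $|y|\ge1/2$. Its differential is
$$\Phi'(\mu)[v]=2\mathrm i\,\Phi(\mu)\,\mathrm{Im}(v/\mu).$$

Suppose $h_t\le\kappa_1$. Call $i\in U$ *regular* if $|y_i^t-\mu^t|\le\alpha/2$ and $|\tilde y_i^t-\tilde\mu^t|\le\alpha/2$. By (10), the irregular fraction is at most $8\eta/\alpha$.

For regular $i$, both $y_i^t$ and $\tilde y_i^t$ lie where $f=\Phi$. The segment between them stays within $|y_i^t-\mu^t|+5h_t\le1/4$ of $\mu^t$. Hence
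$$f(\tilde y_i^t)-f(y_i^t)=\Phi'(\mu^t)[\tilde y_i^t-y_i^t]+O\big((|y_i^t-\mu^t|+h_t)h_t\big).$$
For irregular $i$, the same identity holds with error $O(h_t)$, by (12).

By (9), (12) and $\nu(U)\le\eta$, we also have $\mathbb E_U(\tilde y^t-y^t)=\tilde\mu^t-\mu^t+O(\eta h_t)$. Define
$$\chi_t(U)=\mathrm{Im}(\tilde\mu^t/\mu^t)=\mathrm{Im}\big((\tilde\mu^t-\mu^t)/\mu^t\big)=O(h_t).$$
Averaging over $U$ gives
$$\tilde\mu^{t+1}-\mu^{t+1}=2\mathrm i\,\Phi(\mu^t)\chi_t(U)+O\big((\eta/\alpha+h_t)h_t\big).$$
By (11), $\mu^{t+1}=\Phi(\mu^t)(1+O(\eta))$. Dividing by $\mu^{t+1}h_{t+1}$ and taking imaginary parts gives
$$\frac{\chi_{t+1}(U)}{h_{t+1}}=\frac{\chi_t(U)}{h_t}+O(\eta/\alpha+h_t). \tag{13}$$

Since $s_0\le s\le\kappa_1$, there is $t\le R-1$ with $\kappa_1/2<h_t\le\kappa_1$. Sum (13) over the earlier phases. The errors add up to $O(R\eta/\alpha+\kappa_1)=O(c_0+\kappa_1)$. Initially $\chi_0(S)=\sin s$ and $\chi_0(S')=0$. So for small enough $c_0$ and $\kappa_1$,
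$$\chi_t(S)-\chi_t(S')\ge h_t/2>\kappa_1/4. \tag{14}$$

**At most one copy fails.** Say that a copy *fails* if $|\mathbb E_Sz^t-\mathbb E_{S'}z^t|\le\kappa$ for all $t<R$. Suppose both copies above fail. All four averages have modulus in $[1/2,1]$, so
$$|\chi_t(S)-\chi_t(S')|\le\Big|\frac{\mathbb E_S\tilde z^t}{\mathbb E_Sz^t}-\frac{\mathbb E_{S'}\tilde z^t}{\mathbb E_{S'}z^t}\Big|\le6\kappa<\kappa_1/4 .$$
This contradicts (14).

Let $p_j$ be the unconditional probability that copy $j$ fails. We have shown that $\sum_jp_j\le1+J\Pr[\mathcal E^c]$. The initial angles are independent of the features and noise. Their laws in copies $j$ and $0$ are within total variation distance $2nJs_0/\alpha$. Therefore
$$p_0\le1/J+\Pr[\mathcal E^c]+2nRJs_0=O(nR2^{-R/4}).$$
The actual protocol fails with probability at most $p_0+\Pr[\mathcal E^c]$. ∎

## C Proof for Proposition 3.1

Given the transcript so far, including the public randomness, the weight and state of point $j$ are functions of $x_j$ alone. Replacing $x_i$ therefore changes only one summand of (1), in one client's message. That summand has norm at most $\sqrt{10}$, so the squared $\ell_2$-sensitivity is at most 40.

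We use three facts from Bun and Steinke [2016].

- Gaussian noise of variance $\sigma^2$ at squared sensitivity $\varrho$ gives $\varrho/(2\sigma^2)$-zCDP.
- The zCDP parameters add under adaptive composition.
- $\rho$-zCDP implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-privacy.

A client sends at most $FT$ messages, so $\rho\le20FT/\sigma^2=\varepsilon^2/(9\log(1/\delta))$. The resulting privacy parameter is at most $\varepsilon/9+2\varepsilon/3\le\varepsilon$. ∎

## D Proof for Theorem 3.2

Let $\pi_S$ be the probability vector proportional to $w$ on $S$, and let $H_i$ be row $i$ of $H$.

**Lemma D.1.** *If $\mathrm{gap}(S)\ge\Delta/2$, then*
$$\nu(S)\le2\tau\varphi(S)+ne^{-\tau\Delta/2},\qquad \max_{i\in S}\|H_i-\pi_S\|_1\le2\tau\varphi_\infty(S)+ne^{-\tau\Delta/2}.$$

*Proof.* The Markov chain $M_S=I-A_S/\Lambda$ moves like $M$, except that it stays put when $M$ would leave $S$. Couple the two chains from $i\in S$ until the first attempt to leave. Let $p_i$ be the probability of such an attempt within $T$ steps. Then $p_i\le\tau\varphi_\infty(S)$. Since $\pi_S$ is stationary for $M_S$, also $\mathbb E_Sp\le\tau\varphi(S)$.

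The chain $M_S$ is reversible and has nonnegative spectrum. After $T$ steps, its law is within $\ell_1$ distance $\sqrt{w(S)/w_i}\,e^{-\tau\Delta/2}\le ne^{-\tau\Delta/2}$ of $\pi_S$. Thus $\|H_i-\pi_S\|_1\le2p_i+ne^{-\tau\Delta/2}$, and both claims follow. ∎

**Lemma D.2.** *If $S_1,\dots,S_k$ are disjoint, $\max_a\varphi(S_a)\le\varphi$ and $\lambda_{k+1}\ge\Delta$, then $\nu(S_a)\le12\tau\varphi+2e^{-\tau\Delta}$ for every $a$.*

*Proof.* Inner products and norms are weighted by $w$. Let $\mathcal U$ be the span of the $\mathbf 1_{S_a}$, and let $\Pi$ project onto the bottom $k$ eigenvectors of $A$.

For $u\in\mathcal U$, apply $(u_i-u_j)^2\le2u_i^2+2u_j^2$ to the edges that leave the sets. This gives $\langle u,Au\rangle\le2\varphi\|u\|^2$, and so $\|(I-\Pi)u\|^2\le(2\varphi/\Delta)\|u\|^2$. The largest principal angle between two subspaces of equal dimension is symmetric. Hence $\|\Pi y\|^2\le(2\varphi/\Delta)\|y\|^2$ for $y\perp\mathcal U$. Since $H$ is positive semidefinite, Cauchy–Schwarz gives
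$$|\langle g',Hy\rangle|\le(2\varphi/\Delta+e^{-\tau\Delta})\|g'\|\|y\|\qquad\text{for }g',y\perp\mathcal U. \tag{15}$$

Fix $S=S_a$. From $I-H\preceq\tau A$ we get
$$\langle\mathbf 1_S,H\mathbf 1_{S^c}\rangle=\langle\mathbf 1_S,(I-H)\mathbf 1_S\rangle\le\tau\varphi\,w(S). \tag{16}$$

Let $z$ be real with $\|z\|_\infty\le1$, and put $\mu=\mathbb E_Sz$. Write $z-\mu\mathbf 1=y+y'$, with $y$ supported on $S$ and $y'$ on $S^c$. Let $g$ be the sign of $Hz-\mu\mathbf 1$ on $S$ and zero elsewhere, and write $g=(\mathbb E_Sg)\mathbf 1_S+g'$. Then
$$w(S)\,\mathbb E_S|Hz-\mu|=\langle g,Hy'\rangle+(\mathbb E_Sg)\langle(H-I)\mathbf 1_S,y\rangle+\langle g',Hy\rangle .$$
On $S$ we have $(I-H)\mathbf 1_S=H\mathbf 1_{S^c}$. So (16) bounds each of the first two terms by $2\tau\varphi\,w(S)$. The third is covered by (15), since $g',y\perp\mathcal U$ and $\|g'\|^2,\|y\|^2\le w(S)$.

As $\tau\Delta\ge1$, we obtain $\mathbb E_S|Hz-\mu|\le6\tau\varphi+e^{-\tau\Delta}$. Complex $z$ costs a factor of 2. ∎

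*Proof of the theorem.* Under either (i) or (ii), the lemmas give
$$\nu(S_a)\le12\tau\varphi+2ne^{-C_2\ell/2}\le\eta \tag{17}$$
for large $C_2$ and small $c$. For a set $S_a$ and one of the bit vectors of Stage II, write $m_u=\mathbb E_{S_a}b^u$. Consider three events.

- Every flow has error at most $\eta$. By Theorem 2.3, this fails with probability at most $F2^{-R}$.
- Every pair of the sets is separated as in Theorem 2.5. This fails with probability at most $Cn^3R2^{-R/4}$.
- For every set and every bit vector, some $u\le R-2$ has $|m_u-\xi_u|\ge1/4$. Each coin achieves this with conditional probability at least $1/2$, so this fails with probability at most $nR|\Gamma|2^{1-R}$.

For large $C_1$, all three hold with probability at least $1-\beta/2$. Assume that they do.

**Agreement.** We have $\mathbb E_{S_a}|\mathrm{Flow}(b^u)-m_u|\le2\eta$. If $|m_u-\xi_u|\ge1/4$, then all but a fraction $8\eta$ of $S_a$ takes the sign of $m_u-\xi_u$ in (4). In that case $m_{u+1}$ has this sign and $|m_{u+1}|\ge1/2$.

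Once $|m_u|\ge1/2$, both values of the coin are at distance at least $1/4$ from $m_u$, so the sign persists. Hence $|m_{R-1}|\ge1/2$. Define the $a$-th label as the string of the signs of $m_{R-1}$ over all bit vectors.

**Distinct labels.** For $a\ne a'$, choose $t$ with $|\mathbb E_{S_a}z^t-\mathbb E_{S_{a'}}z^t|>\kappa$. Choose $\zeta\in\Gamma$ within $\kappa/10$ of $\mathbb E_{S_a}z^t$.

By (10), all but a fraction $6\eta/\kappa$ of each set has $y_i^t$ within $\kappa/3$ of that set's average of $z^t$. This fraction is at most $1/4$ for small $c_0$. For the bit $(t,\zeta)$, these points start at $+1$ in $S_a$ and at $-1$ in $S_{a'}$. So $m_0\ge1/2$ for $S_a$ and $m_0\le-1/2$ for $S_{a'}$. The signs persist, and the labels differ.

**Errors.** A point $i\in S_a$ ends with the bit of its set whenever
$$|(Hb^{R-1})_i-m_{R-1}|\le1/8. \tag{18}$$
By Markov's inequality and (17), the mislabeled fraction is at most
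$$8R|\Gamma|\,\nu(S_a)\le C\ell^2\varphi/\Delta+1/(2n^2).$$
A nonzero fraction is at least $1/n^2$, so the last term can be dropped after doubling $C$. This proves part 1. Under the hypothesis of part 2, Lemma D.1 gives (18) for every $i\in S_a$.

**Exact recovery of a partition.** Split $L=L_{\rm in}+L_{\rm out}$ into edges inside and between the sets. Then $L_{\rm out}\preceq2\max_a\varphi_\infty(S_a)\,W$. By Weyl's inequality,
$$\min_a\mathrm{gap}(S_a)=\lambda_{k+1}(W^{-1}L_{\rm in})\ge\Delta-2c\Delta/\ell^3\ge\Delta/2 .$$
Since $\varphi(S_a)\le\varphi_\infty(S_a)$, part 2 applies to every set.

Finally, there are $2RT$ rounds, and each client uploads at most $3dFT$ numbers. ∎

## E Proof for Corollary 3.3

Take $\Lambda=\min\{n,2D_0\}$. Use the spare flow first, and let $\hat D_i$ be the average of $\psi(x_i)^\top\mathbf a$ over its $T$ steps. The terms are independent with mean $D_i$, and their errors satisfy (7). The computation in Appendix A gives
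$$|\hat D_i-D_i|\le\eta/\tau\le\Delta\le D_0/2$$
for all $i$, with probability at least $1-2^{-R}$. Here we used $g\le\lambda_{k+1}(D^{-1}L)\le1$.

Let $w_i$ be $\hat D_i/D_0$ truncated to $[1,n]$. It depends only on $x_i$ and the transcript, so Proposition 3.1 applies. On the event above, $w_i$ is within a factor of 2 of $D_i/D_0$. Therefore $D_i/w_i\le\Lambda$ and $\varphi(S_a)\le2D_0\phi$, and the min-max principle gives $\lambda_{k+1}\ge gD_0/2=\Delta$. Fractions by weight and by volume agree within a factor of 4. Theorem 3.2 finishes the proof. ∎

## F Proof for Theorem 3.4

The three real coordinates of a noiseless message have $\ell_1$ norm at most $\sqrt2(1+2\sqrt2)<5.5$. So each message is $(\varepsilon/B,0)$-private given the past. Activity is independent of the data, and a client sends at most $B$ messages. This proves the privacy and communication claims.

The number of activations of a client is binomial with mean at most $\ell$. It exceeds $B$ with probability at most $e^{-8\ell}$. We may therefore remove the cap at a cost of $\beta/4$ in probability.

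The unclipped flow (6) is again affine in its input. Appendices B and D use only this fact and Theorem 2.3, so it remains to bound (8).

Put $\sigma_0=11B/\varepsilon$. The error $e_i^s$ is now a sum of $n$ independent terms $\mathbf 1_{\rm active}Y/q-\mathbb EY$. The real and imaginary parts of $Y$ are subexponential at scale $O(\sigma_0)$. For either part, and for $|\lambda|\le cq/\sigma_0$,
$$\log\mathbb E\,e^{\lambda(\mathbf 1_{\rm active}Y/q-\mathbb EY)}\le q\,\mathbb E\big[e^{\lambda Y/q}-1-\lambda Y/q\big]\le C\lambda^2\sigma_0^2/q .$$
Thus (7) holds with $V=Cn\sigma_0^2/q$ and $\lambda_0=cq/\sigma_0$. Since $qT=\ell/F$,
$$\frac VT\le\frac{C'n\ell^3}{\varepsilon^2}\le\frac{C'\Delta^2}{C_3\ell^7},\qquad \frac u{T\lambda_0}\le\frac{C'\ell^3}\varepsilon\le\frac{C'\Delta}{C_3\ell^3}.$$
The last step uses $\sqrt n\ge\ell$, which follows from $n\ge\Delta\ge\ell^5\sqrt n$. So (8) is at most $\eta/2$ for large $C_3$. ∎

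## G Proof for Theorem 3.5

The letters $b,h,q,s,J$ have new meanings in this appendix. Write $\Pi_\mu$ for the law of the transcript when the clients' datasets are independent with laws $\mu=(\mu_p)$.

**Lemma G.1.** *Let the protocol be $(\varepsilon,\delta)$-private, and let $b\varepsilon\le1$. For each of $P'$ clients, let $\mu_p,\mu_p'$ be supported on a common finite family of datasets, any two of which differ in at most $b$ points. Suppose $\mathrm{TV}(\mu_p,\mu_p')\le q$, and let the other clients have fixed data. Then*
$$\mathrm{TV}(\Pi_\mu,\Pi_{\mu'})\le\sqrt{2P'(16q^2b^2\varepsilon^2+12qb\delta)} .$$

*Proof.* Group the conditional densities of the messages by sender. The density of the transcript then has the form $f_0\prod_pf_p(\cdot\,;\mu_p)$, where $f_p$ is linear in $\mu_p$.

Put $\bar\mu_p=(\mu_p+\mu_p')/2$. Let $\pi$ be the density of $\Pi_\mu$, and let $\pi_p$ be the density when only client $p$ switches to $\mu_p'$. The product form and $\mathrm{KL}\le\chi^2$ give
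$$\mathrm{KL}(\Pi_\mu\|\Pi_{\bar\mu})=\sum_p\mathrm{KL}\Big(\pi\,\Big\|\,\frac{\pi+\pi_p}2\Big)\le\frac12\sum_p\int\frac{(\pi-\pi_p)^2}{\pi+\pi_p}. \tag{19}$$

Decomposing $\mu_p-\mu_p'$ into its positive and negative parts gives $|\pi-\pi_p|\le q|\rho-\rho'|$. Here $\rho,\rho'$ are the transcript densities for two further laws on client $p$'s family.

By group privacy, any two of $\pi,\rho,\rho'$ are $(b\varepsilon,3b\delta)$-indistinguishable. Also
$$|\rho-\pi|\le(e^{b\varepsilon}-1)\pi+(\rho-e^{b\varepsilon}\pi)_++(\pi-e^{b\varepsilon}\rho)_+,$$
and likewise for $\rho'$. Each positive part integrates to at most $3b\delta$. Hence $|\pi-\pi_p|\le4qb\varepsilon\,\pi+y$, where $y\ge0$ and $\int y\le12qb\delta$.

Since $|\pi-\pi_p|\le\pi+\pi_p$, we may take $y\le\pi+\pi_p$. Each integrand in (19) is then at most $32q^2b^2\varepsilon^2\pi+2y$. So (19) is at most $P'(16q^2b^2\varepsilon^2+12qb\delta)$. The same bound holds with $\mu'$ in place of $\mu$. Pinsker's inequality and the triangle inequality finish the proof. ∎

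The hard dataset consists of many small blobs, each tied by a thin chain to one of two hubs. Some clients hold the blobs, and the others hold the chains.

**Parameters.** Scale so that $r=1$. Let $s=c_1s_*$ for a small absolute constant $c_1$. The constant $C$ in the theorem is chosen after $c_1$. Put
$$P'=\lceil P/2\rceil,\quad h=\lceil5\sqrt{\log n}\rceil,\quad b=\max\{1,\lfloor s/P'\rfloor\},\quad Q=\lceil P'/s\rceil,\quad G=\lfloor N/b\rfloor,\quad J=GQ.$$
Either $b=1$ or $Q=1$. In both cases
$$s/2\le P'b/Q\le s,\qquad b\le N,\qquad b\varepsilon\le1,\qquad n/(4s)\le J\le2n/s.$$

**Sites.** Let $e_0,\dots,e_J$ be orthonormal. For $1\le j\le J$ and $0\le l\le h$, define
$$u_{j,l}^\pm=(h-l)e_j\pm le_0 .$$
Level $0$ is blob $j$, and level $h$ is the hub $\pm he_0$. Consecutive sites of a chain are at distance $\sqrt2$. For $j\ne j'$,
$$\|u_{j,l}^+-u_{j',l'}^-\|^2=(h-l)^2+(h-l')^2+(l+l')^2\ge h^2 .$$
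By the Johnson–Lindenstrauss lemma, we may place the sites in dimension $O(\log n)$ with all distances multiplied by factors in $[1,\sqrt2]$. Consecutive sites then have similarity at least $e^{-2}$. The pairs in the display have similarity at most $n^{-12}$.

**Data.** Draw independent uniform signs $\varsigma_1,\dots,\varsigma_J$.

The first $\lfloor P/2\rfloor$ clients hold $n_0\in[n/3,n/2]$ points. Spread these as evenly as possible over the blobs, in a fixed way. Each blob gets between $s/7$ and $3s$ points.

Divide the indices $j$ into $G$ groups of size $Q$. Each of the other $P'$ clients reserves a slot of $b$ points for each group. Each slot picks a uniform $j$ from its group. Each of its points picks a uniform level $l\in\{1,\dots,h\}$ and is placed at $u_{j,l}^{\varsigma_j}$. All choices are independent. Leftover points go to the hub $+he_0$.

Let $S_\pm$ consist of the hub $\pm he_0$ together with the blobs and chains that have $\varsigma_j=\pm1$.

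**Leakage and gap.** The number of points choosing a given $(j,l)$ is binomial with mean in $[s/(2h),s/h]$. With probability at least $0.999$, all these counts lie in $[s/(4h),2s/h]$ and both signs occur. This follows from the Chernoff bound, $s_*\ge C\log^{3/2}n$ and $J\ge1/(4c_1)$. Call such a dataset *good*. It has $\varphi_\infty(S_\pm)\le n^{-11}$.

On a good dataset, take a real vector $v$ on $S\in\{S_+,S_-\}$. Let $\mathcal D=\sum_{i<i'\in S}K_{ii'}(v_i-v_{i'})^2$, and let $\bar v_u$ be the mean of $v$ at site $u$. Every occupied site holds at least $s/(4h)$ points, and points at one site have similarity 1. So
$$\sum_u\sum_{i\text{ at }u}(v_i-\bar v_u)^2\le(4h/s)\,\mathcal D .$$
Let $\mathcal D_j$ be the part of $\mathcal D$ coming from consecutive sites of chain $j$, including its blob and hub. By Jensen's inequality on each link and Cauchy–Schwarz along the chain, every site $u$ of this chain has
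$$(\bar v_u-\bar v_{\rm hub})^2\le h\,e^2(4h/s)^2\,\mathcal D_j .$$
The chain and its blob hold at most $5s$ points outside the hub, and $\sum_j\mathcal D_j\le\mathcal D$. Adding the two bounds gives $\sum_{i\in S}(v_i-\bar v_{\rm hub})^2\le C(h^3/s)\mathcal D$. So $\mathrm{gap}(S)\ge cs/h^3$. Deleting edges decreases $L$, so $\lambda_3\ge\min_\pm\mathrm{gap}(S_\pm)$.

**One sign is hidden.** Fix $j$. Condition on the other signs, on all levels, and on the choices of all slots for the other groups. The clients' datasets are then independent for either value of $\varsigma_j$. Each varies only within one slot, and flipping $\varsigma_j$ changes it with probability at most $q=1/Q$.

We have $P'qb\le s$, $s\varepsilon\le c_1\sqrt P$ and $s\delta\le c_1$. Lemma G.1 bounds the distance between the two transcript laws by
$$\sqrt{32s^2\varepsilon^2/P'+24s\delta}\le C\sqrt{c_1}. \tag{20}$$
The data of the blob holders are fixed. Given the transcript, their coins are independent of the other clients' data. So (20) also bounds the change in the joint law of their labels. By convexity, the bound survives averaging over the levels and slots.

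**Counting errors.** Let $\varsigma(i)$ be the sign of the blob containing point $i$. For each label $\omega$, let $Y_\omega$ be the sum of $\varsigma(i)$ over the blob points labeled $\omega$. Then
$$\sum_\omega Y_\omega^2=\sum_{i,i'}\varsigma(i)\varsigma(i')\,\mathbf 1\{i,i'\text{ have the same label}\}.$$
At most $3sn_0\le9c_1n_0^2$ pairs lie in a common blob. For any other pair, condition on all signs except $\varsigma(i)$. By (20), the term has expectation at most $C\sqrt{c_1}$. Thus $\mathbb E\sum_\omega Y_\omega^2\le C\sqrt{c_1}\,n_0^2$.

If distinct labels $\omega_+,\omega_-$ are assigned to $S_+,S_-$, the number of correct blob points is at most
$$\frac{n_0+Y_{\omega_+}-Y_{\omega_-}}2\le\frac{n_0}2+\Big(\sum_\omega Y_\omega^2\Big)^{1/2}.$$
For small $c_1$, the expected error fraction under the best assignment is therefore at least $0.499$. Datasets that are not good contribute at most $0.001$. So some good dataset has expected error at least $0.49$. ∎

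## H Proof for Corollary 3.6

(a) Let each client add noise of variance $\sigma^2/P$. The sums $(\mathbf a,\mathbf c)$ then have the same law as for a single client holding all the data. Proposition 3.1 and Theorem 3.2 apply with $P=1$.

For the converse, take $P=2$ in Appendix G. Flipping one sign changes at most $s$ points of the second client. By group privacy, the law of the first client's labels moves by at most $2s\varepsilon+3s\delta\le Cc_1$ in total variation. This replaces (20), and the rest of the proof is unchanged.

(b) Replacing a client's whole dataset multiplies the sensitivity in Appendix C by $N$. We multiply $\sigma$ by $N$, and Appendix A then requires (5) with the extra factor $N$.

For the converse, start from one point per client. Each client runs the given protocol on $N$ copies of its point and reports the label of a uniformly random copy. This is a private protocol, so Appendix G applies to it. Given the labels of all copies and their best assignment, the expected error of the reported labels under that assignment equals the error on all copies. So the expected error on all copies is also at least $0.49$. Copying multiplies every site count by $N$, and hence multiplies the gap and leakage bounds of Appendix G by $N$. ∎
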